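# The Optimal Ratio of Incremental Euclidean k-Median with O(k) Clusters Is √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental clustering algorithm receives its demands online and may merge clusters, but may never split one. Fotakis showed that $O(k)$ clusters suffice for a constant performance ratio for $k$-Median. We determine the best possible constant, as an infimum, for randomized algorithms in Euclidean spaces of unrestricted dimension. It is $\sqrt2$ for $k$-Median and $2$ for $k$-Means. Here medians may be placed anywhere, and the ratio refers to the expected cost against an oblivious adversary. Our algorithm comes within $\varepsilon$ of these constants with $k\cdot\mathrm{poly}(1/\varepsilon)$ clusters and stored points, and does not know the number of demands in advance. Conversely, for large $k$, improving on these constants by $\varepsilon$ requires $k(\log k)^{\Omega(1/\log(1/\varepsilon))}$ clusters, even with unlimited time and memory. The lower bound is built from locally testable Reed–Muller codes. A polylogarithmic overhead is also sufficient: with $k\log(2k)\cdot\mathrm{poly}(1/\varepsilon)$ clusters, we achieve a ratio of $1+\varepsilon$.

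## 1 Introduction

Many systems that cluster a growing data set treat a group of points as indivisible once it has been formed. Charikar, Chekuri, Feder, and Motwani [6] formalized this restriction as incremental clustering. Fotakis [13] proved that, for $k$-Median, the restriction costs only a constant factor if the algorithm may keep $O(k)$ clusters. His constant is very large. He asked how far it can be reduced, and whether an algorithm can be space efficient without knowing the number of demands. We answer both questions for randomized algorithms in Euclidean space.

In *Incremental $k$-Median*, each arriving demand either joins an existing cluster or starts a new one. The median of a new cluster is chosen when the cluster is created, and we allow it to be any point of the space. Clusters may be merged at any time, and the union inherits the median of one of its parts. The cost is the sum of the distances from the demands to their current medians. *Incremental $k$-Means* uses squared distances instead.

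A randomized algorithm has *performance ratio* $c$ if, on every fixed demand sequence, its expected cost is at most $c$ times the cost of the best $k$ centers for that sequence. This applies in particular to every prefix. Bounds on the number of clusters must hold in every execution.

**Comparison to Online and Streaming Algorithms.** Streaming algorithms can maintain $(1+\varepsilon)$-approximate Euclidean centers in a number of words independent of the number $n$ of demands [11]. They do so with coresets, and never commit to which demands belong together. An incremental algorithm does commit, and our lower bound is caused by this commitment alone. At the other extreme, merges may be forbidden altogether. With $k$ clusters, a bounded ratio then requires advance information about the optimum [22].

**Previous Work.** Charikar and Panigrahy [8] proved that deterministic algorithms with only $k$ clusters have ratio $\Omega(k)$. Streaming algorithms based on Meyerson's facility location rule [21] give constant ratios with $O(k\log^2 n)$ or $O(k\log n)$ clusters [7, 5]. Lang [18] reduces the logarithmic factor for semi-random orders. Fotakis [13] obtained a constant ratio with $O(k)$ clusters in every metric space. His deterministic algorithm stores all demands, and his randomized one uses $O(k^2\log^2 n)$ space and an estimate of $\log n$. For Euclidean $k$-Means, BIRCH [24] is a popular heuristic whose elementary clusters are never split. Its variant BICO [12] has a $(1+\varepsilon)$ guarantee, with a number of clusters that grows with $\log n$ and exponentially with the dimension.

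**Related Work on Bicriteria Clustering.** Offline, $O(k)$ clusters bring the ratio for Euclidean $k$-Means arbitrarily close to $1$ in polynomial time [19]. If medians must be demands, a regular simplex shows that factors of $\sqrt2$ and $2$ are unavoidable for $k$-Median and $k$-Means. That example says nothing about our model, where a cluster can move its median to the best location.

**Contribution.** We show that these two constants are nevertheless the exact price of incrementality with $O(k)$ clusters. Let $p=1$ for $k$-Median and $p=2$ for $k$-Means, and let $0<\varepsilon\le 1/2$. The following bounds concern randomized algorithms in Euclidean spaces of unrestricted dimension.

| Number of clusters | Performance ratio | |
|---|---|---|
| $k\cdot\mathrm{poly}(1/\varepsilon)$ | at most $2^{p/2}+\varepsilon$ | Theorem 2 |
| at most $k(\log k)^{a(\varepsilon)}$, for large $k$ | at least $2^{p/2}-\varepsilon$ | Theorem 4 |
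| $k\log(2k)\cdot\mathrm{poly}(1/\varepsilon)$ | at most $1+\varepsilon$ | Theorem 3 |

Here $a(\varepsilon)=\Omega(1/\log(1/\varepsilon))$. Thus, for any fixed ratio strictly between $1$ and $2^{p/2}$, the necessary and sufficient number of clusters is $k(\log k)^{\Theta(1)}$. We do not determine the exponent. Both algorithms store a number of points independent of $n$ and of the dimension, and neither knows $n$. The polynomials in $1/\varepsilon$ are large and we have not optimized them.

The algorithms divide the demands into two kinds. A *solitary* demand sees essentially one center at its own distance scale. Such demands can be merged across arbitrarily many scales at almost no loss. The *crowded* demands involve only a bounded number of locations and scales, and are handled by an online covering algorithm.

Merge radii, the distinction between inner and outer demands, and the focus on scales at which centers are isolated come from [13]. Combining random openings with replacement radii goes back to [14]. We credit the remaining tools where they are used.

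The lower bound presents the demands in epochs. Each epoch has many equally good clusterings, and a hidden one is good for all epochs. A quotient of the hypercube by a Reed–Muller code, as in the short code of Barak et al. [3], realizes this structure in Euclidean space with few points.

**Notation.** We write $d$ for Euclidean distance, $d(S,u)$ for the distance from $u$ to a set $S$, and $\mathrm{Ball}(u,r)$ for a closed ball. A minimum over the empty set is $\infty$, and $\log$ has base $2$. For a non-negative random variable $Y$, let $\|Y\|=(\mathbb E\,Y^p)^{1/p}$. Space is measured in stored points and numbers.

Whenever a cluster receives a demand, its median can be moved anywhere: we create a singleton with the desired median and merge the old cluster into it.

## 2 An Incremental Algorithm for a Given Cost Estimate

The procedure $\mathrm{Phase}(\Lambda)$ of Fig. 1 receives an estimate $\Lambda>0$ of the $p$-th root of the optimal cost. It halts if it becomes too large.

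Let $\eta>0$ be smaller than a suitable absolute constant, with $1/\eta$ an integer, and let $\ell=\ln(1/\eta)$. In Sections 2 and 3, $O(\cdot)$ hides only absolute constants, so any term $O(\ell^2\eta)$ may be assumed small. The procedure has two variants:

- the *basic* variant, with $\sigma=\sqrt2$ and $\kappa=1/\eta$;
- the *refined* variant, with $\sigma=1$ and $\kappa=\eta^{-5}\lceil\log 2k\rceil$.

In both variants we define $T,\tau,M$, and $f$ by
$$T=\eta^{-2},\qquad \tau=\kappa\eta^{-6},\qquad M=\tau k\eta^{-6},\qquad \tau kf^p=\eta^{2p+1}\Lambda^p .$$

**Facilities.** The procedure keeps a set $F$ of open facilities. Each $w\in F$ has a cluster and a *merge radius* $m(w)>0$. When a demand $u$ arrives, let
$$g(u)=\min\Big\{f,\ \min_{w\in F}\big(d(u,w)+m(w)\big)\Big\}.$$
The *scale* $r_u$ is the number of the form $f2^{-i}$, $i\ge0$, such that $r_u/2<g(u)\le r_u$. If $r_u<f$, a facility attaining $g(u)$ is chosen as the *home* of $u$.

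The demand is *crowded* if $r_u=f$, or if $\mathrm{Ball}(u,21r_u/\eta)$ contains two open facilities that have merge radii at most $r_u/16$ and are at least $r_u/4$ apart. Otherwise it is *solitary*.

```
F ← ∅; S ← ∅
for each new demand u:
    compute r_u and classify u as crowded or solitary
    if u is crowded then, with probability (r_u/f)^p:
        make u a sample and update the set S of sites
    independently, with probability (r_u/f)^p / τ:     /* u is an opener */
        open a facility at u, set m(u) ← r_u/16, put u in its cluster
        for each other w ∈ F with d(w,u) + m(u) ≤ m(w):
            close w and merge its cluster into the cluster of u
    if u is not an opener then
        if u is crowded and d(S,u) ≤ r_u/η then assign u to its nearest site
        else assign u to its home
    if |F| = M or there are M samples then halt
```

**Fig. 1.** The procedure $\mathrm{Phase}(\Lambda)$.

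**Sites.** A *site* is a fixed median. Its cluster is created when a demand is first assigned to it, and is not merged during the phase. Every sample becomes a site. In particular, a demand of scale $f$ is always a site and never needs a home.

The *levels* of $u$ are the integer powers of $1+\eta$ in $[\eta^2r_u,\,2r_u/\eta]$. There are $O(\ell/\eta)$ of them. A demand is *covered at level $s$* if, on arrival, it has a site within distance $\sigma(1+\eta)s$.

In the basic variant the samples are the only sites, and a demand is *ready at level $s$* if it is covered at level $s$.

The refined variant creates further sites by the method of online set cover [1]. Every non-empty set of at most $T$ samples defines a *candidate*, located at its mean. There are never more than $N=(M+1)^T$ candidates. Each candidate $a$ has a weight $y_s(a)$ for every level $s$, initially $0$. A demand $u$ is *ready at level $s$* if, on arrival, the candidates in $\mathrm{Ball}(u,(1+\eta)s)$ have total $y_s$-weight at least $1$.

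When $u$ is sampled, we first create the new candidates. Then, for each level $s$ of $u$ at which $u$ is not ready, we perform an *update*:

1. Increase $y_s(a)$ by $y_s(a)+1/N$ for every candidate $a\in\mathrm{Ball}(u,(1+\eta)s)$.
2. Draw $\lceil10\ell\rceil$ candidates independently, with probabilities proportional to these increases, and make them sites.

**Medians.** The location of a facility is used only for routing. The median of its cluster is recomputed whenever the cluster receives a demand. This includes every merge in Fig. 1.

For $p=2$, the median is the centroid. For $p=1$, the cluster keeps $T$ independent uniformly random members, its *witnesses*, and uses a $(1+\eta)$-approximate geometric median of them. When sets are united, each witness is independently inherited from a part chosen with probability proportional to its size. The witnesses affect no other decision in the phase.

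The rest of this section proves the following theorem.

**Theorem 1.** *Fix a demand sequence and a set $F^*$ of $k$ points. Let $\mathrm{Asg}^*$ be the sum of $d(F^*,u)^p$ over the demands processed by $\mathrm{Phase}(\Lambda)$. Let $A^p$ be the cost of the procedure when it halts or the sequence ends. Then*
$$\|A\|\le(\sigma+O(\eta))\,(\mathbb E\,\mathrm{Asg}^*)^{1/p}+2\eta^2\Lambda, \tag{1}$$
$$\Pr[\text{the procedure halts}]\le\eta^{2p}+\mathbb E\,\mathrm{Asg}^*/\Lambda^p. \tag{2}$$

**Preliminaries.** Sums range over processed demands. For a point $u$, let $c_u$ be a nearest point of $F^*$ and let $d_u^*=d(u,c_u)$. A demand is *inner* if $d^*_u<r_u/128$, and *outer* otherwise. It is *near* if $d_u^*\le r_u/\eta$. Let $K$ be $k$ plus the number of outer openers.

If $\varphi_u\ge0$ is determined before the coins of $u$ are tossed, then
$$\mathbb E\sum_u\varphi_ur_u^p=\tau f^p\;\mathbb E\sum_{u\text{ opener}}\varphi_u,\qquad
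\mathbb E\sum_{u\text{ crowded}}\varphi_ur_u^p=f^p\;\mathbb E\sum_{u\text{ sample}}\varphi_u. \tag{3}$$
Halting does not affect these identities, since whether $u$ is processed is also determined before its coins. Taking $\varphi_u$ to be the indicator that $u$ is outer gives
$$W:=\tau f^p\,\mathbb EK\le\eta^{2p+1}\Lambda^p+128^p\,\mathbb E\,\mathrm{Asg}^*. \tag{4}$$

**Lemma 1.** *The following hold at all times.*

A. *If $u$ is in the cluster of $w\in F$, then $d(u,w)+m(w)\le r_u$. If $u$ is an opener, the bound is $r_u/16$.*

B. *If $v$ is an opener and $u$ is a later demand, then $d(u,v)>r_u/2-r_v/16$.*

C. $|F|\le K$.

*Proof.* Claim A holds when $u$ is assigned. The merge rule and the triangle inequality preserve it.

For B, let $w$ be the facility holding $v$ when $u$ arrives. Then $r_u/2<g(u)\le d(u,w)+m(w)\le d(u,v)+r_v/16$.

For C, let $v$ and $u$ be inner openers with $c_v=c_u$, where $v$ is the earlier one. Then $d(u,v)<(r_u+r_v)/128$, and B gives $r_u<r_v/7$. Hence
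$$d(u,v)+m(u)<(9r_u+r_v)/128<r_v/16=m(v).$$
So $u$ closes $v$ if $v$ is still open. At most one inner facility per point of $F^*$ is therefore open. □

The next lemma is the reason why the number of distance scales does not appear in our bounds. Let $\Delta_u$ be the diameter of $F^*\cap\mathrm{Ball}(u,2r_u/\eta)$, or $0$ if this set is empty. The proof is in Section A.1.

**Lemma 2.** *In every execution:*

A. *The sum of $\min\{1,\Delta_u/r_u\}$ over the solitary openers is $O(k\ell)$.*

B. *Each near crowded demand $u$ can be given a point $z_u$ with $d(z_u,c_u)\le\eta^2r_u$, so that there are only $O(K\ell)$ distinct pairs $(z_u,r_u)$.*

C. *There are $O(K\ell)$ crowded openers.*

**Number of Clusters.** By (3) and Lemma 2.C,
$$\mathbb E\sum_{u\text{ crowded}}r_u^p=O(\ell)\,W. \tag{5}$$
So the expected number of samples is $O(\tau\ell)\,\mathbb EK$. By Lemma 1.C, Markov's inequality, and (4), the procedure halts with probability at most
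$$\frac{O(\tau\ell)\,\mathbb EK}{M}=O(\ell\eta^6)\Big(1+\frac{\mathbb E\,\mathrm{Asg}^*}{\eta^{2p+1}\Lambda^p}\Big).$$
Since $p\le2$, this proves (2).

**Covering.** Each ball needs only a few samples before its demands are ready. For the basic variant this is Rankin's packing bound [23]. For the refined variant we adapt the core-set argument for enclosing balls [2].

**Lemma 3.**

A. *Fix a point $z$ and a level $s$. At most $\kappa$ samples lie in $\mathrm{Ball}(z,s)$, have $s$ among their levels, and are not ready at level $s$.*

B. *Condition on all opening and sampling coins. A demand that is ready at level $s$ is covered at level $s$ with probability at least $1-\eta^5$.*

*Proof.* For $j$ points in $\mathrm{Ball}(z,s)$, the sum $V$ of squared distances to their mean is at most $js^2$.

In the basic variant, B is trivial. The samples in A are pairwise more than $\sqrt2(1+\eta)s$ apart. Since $V$ is $1/j$ times the sum of squared distances over unordered pairs, $V\ge(j-1)(1+\eta)^2s^2$. Thus $j\le1+1/(2\eta)\le\kappa$.

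In the refined variant, scan the samples in A in order of arrival and select the first one. After $i$ samples with mean $a_i$ have been selected, select the next sample at distance more than $(1+\eta)s$ from $a_i$. Adding an $i$-th point increases $V$ by $1-1/i$ times its squared distance from the previous mean. If $T$ samples were selected, we would have
$$V\ge(T-1-\ln T)(1+\eta)^2s^2>Ts^2,$$
which is impossible. So fewer than $T$ are selected, and each $a_i$ is a candidate.

Every unselected sample doubles $y_s(a_i)+1/N$ for the current mean $a_i$. It does so while $y_s(a_i)<1$, because it is not ready. This happens at most $\lceil\log(N+1)\rceil$ times for each $i$. The total number of samples in A is therefore
$$O(T^2\log M)=O\big(\eta^{-4}(\log 2k+\ell)\big)\le\kappa.$$

For B, the conditioning fixes the facilities, samples, weights, and halting time, and the draws remain independent. An update increases the total weight at its level by at most $2$. So if it adds weight $x$ inside a given ball, each of its draws lands in that ball with probability at least $x/2$. A ball of weight at least $1$ is missed by all draws with probability at most $e^{-10\ell/2}=\eta^5$. □

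**Assignment Cost.** We first measure distances to *reference points*. The reference point of a site's cluster is the site. The reference point of the cluster of a facility $w$ that is open at the end is $c_w$. Let $\bar d_u$ be the distance from $u$ to the reference point of its final cluster. If this is the cluster of a facility $w$, Lemma 1.A gives
$$\bar d_u\le d(u,w)+d(F^*,w)\le d_u^*+2r_u. \tag{6}$$

**Lemma 4.** *There are $e_u\ge0$ such that $\bar d_u\le\sigma(1+5\eta)d_u^*+e_u$ for every demand, and*
$$\mathbb E\sum_ue_u^p\le(\eta^2\Lambda)^p+\eta^p\,\mathbb E\,\mathrm{Asg}^*.$$

*Proof. Demands that are not near.* If such a demand goes to a site, then $\bar d_u\le r_u/\eta<d_u^*$. Otherwise $\bar d_u\le(1+2\eta)d_u^*$ by (6). We take $e_u=0$.

*Near solitary demands.* Such a demand ends in the cluster of a facility $w$. By (6), both $c_w$ and $c_u$ lie in $\mathrm{Ball}(u,2r_u/\eta)$. Hence $\bar d_u\le d_u^*+\min\{2r_u,\Delta_u\}$, and we take $e_u=\min\{2r_u,\Delta_u\}$. Then $e_u^p\le4r_u^p\min\{1,\Delta_u/r_u\}$. By (3) and Lemma 2.A, these demands contribute
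$$O(\tau f^pk\ell)=O(\ell\eta)\,(\eta^2\Lambda)^p.$$

*Near crowded demands.* Let $s_u$ be the smallest power of $1+\eta$ that is at least $d_u^*+\eta^2r_u$. It is a level of $u$, and $u\in\mathrm{Ball}(z_u,s_u)$. Call $u$ *good* if it is covered at level $s_u$ and is not an opener, and *bad* otherwise.

A good demand either pays $d(S,u)$, or goes home because $r_u<\eta\,d(S,u)$. By (6), in both cases
$$\bar d_u\le(1+2\eta)\max\{d_u^*,d(S,u)\}\le\sigma(1+2\eta)(1+\eta)^2(d_u^*+\eta^2r_u).$$
So $e_u=2\eta^2r_u$ suffices. For a bad demand, $e_u=r_u/\eta$ suffices.

We bound the expected sum of $r_u^p$ over the bad demands in three parts.

- Openers contribute $O(\ell)f^p\,\mathbb EK$, by Lemma 2.C and $r_u\le f$.
- Consider the demands not ready at level $s_u$. Lemma 2.B leaves $O(K\ell^2/\eta)$ possible balls $\mathrm{Ball}(z_u,s_u)$. By Lemma 3.A, only $O(\kappa K\ell^2/\eta)$ of these demands are samples. Being near and not ready at level $s_u$ is determined on arrival, so by (3) they contribute $O(\kappa\ell^2/\eta)f^p\,\mathbb EK$.
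- Ready but uncovered demands contribute $O(\ell\eta^5)W$, by Lemma 3.B and (5).

Since $\tau=\kappa\eta^{-6}$, the three parts add up to $O(\ell^2\eta^5)W$. Using (5) for the good demands, the near crowded demands contribute
$$O(\ell\eta^{2p}+\ell^2\eta^{5-p})\,W=O(\ell^2\eta)\,\eta^pW$$
to $\mathbb E\sum_u e_u^p$. The lemma follows from (4). □

The actual medians are almost as good as the reference points. For $p=2$ this is immediate, since the centroid is optimal. For $p=1$ we use the following lemma, proved in Section A.2.

**Lemma 5.** *Let $P$ be a finite multiset and let $c$ be any point. Let $\hat z$ be a $(1+\eta)$-approximate geometric median of $T$ independent uniform members of $P$. Then*
$$\mathbb E\sum_{u\in P}d(u,\hat z)\le(1+O(\eta))\sum_{u\in P}d(u,c).$$

Condition on all randomness except the witnesses, and apply Lemma 5 to each facility's cluster. For both values of $p$ we get $\|A\|\le(1+O(\eta))(\mathbb E\sum_u\bar d_u^{\,p})^{1/p}$. Lemma 4 and Minkowski's inequality now give (1). This proves Theorem 1. □

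## 3 Incremental Algorithms for k-Median and k-Means

As in [7, 13], we run phases with increasing estimates. Merging old clusters immediately would lose a constant factor, so we postpone each such merge by one phase.

Phase $0$ keeps one cluster per distinct demand location, and ends when there are $k+1$ of them. Set $\Lambda_0=0$. Phase $i\ge1$ is a fresh run of $\mathrm{Phase}(\Lambda_i)$ on the subsequent demands. Clusters from earlier phases receive no new demands. When phase $i$ ends, we do the following.

1. If $i\ge1$, carry out the plan $\mathcal P_{i-1}$.
2. Weight every current median by the size of its cluster. Use a constant-factor approximation algorithm, such as that of [16], to select at most $k$ of these medians. The plan $\mathcal P_i$ merges every current cluster into the cluster of its nearest selected median. Let $B_i^p$ be the weighted sum of the $p$-th powers of the distances to be moved.
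3. Set $\Lambda_{i+1}=\max\{\Lambda_i,B_i\}/\eta$.

Note that $B_0>0$. The two variants of the procedure give the following theorems.

**Theorem 2.** *Let $p\in\{1,2\}$ and $0<\varepsilon\le1/2$. In Euclidean space of any dimension, there is a polynomial-time randomized incremental algorithm with performance ratio $2^{p/2}+\varepsilon$. It keeps $k\cdot\mathrm{poly}(1/\varepsilon)$ clusters, stores $k\cdot\mathrm{poly}(1/\varepsilon)$ points and numbers, and does not know $n$.*

**Theorem 3.** *In the same setting, there is a randomized incremental algorithm with performance ratio $1+\varepsilon$ that does not know $n$. Its number of clusters and its space are $k\log(2k)\cdot\mathrm{poly}(1/\varepsilon)$. It runs in polynomial time for every fixed $\varepsilon$.*

*Proof of Theorems 2 and 3.* Fix the demand sequence. Let $F^*$ be an optimal solution for it, of cost $\mathrm{opt}^p$. Let $J$ be the phase in progress after the last demand. This phase may still be empty. If $J=0$, which does not depend on the coins, the cost is zero. So assume $J\ge1$.

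Let $A^p$ be the sum of the costs of all phases, each measured when it ends or when the sequence ends. Apply Theorem 1 to each phase, conditioned on the history before it. The quantities $\mathrm{Asg}^*$ of the phases sum to at most $\mathrm{opt}^p$, and $\sum_{i\le J}\Lambda_i^p\le2\Lambda_J^p$. Inequality (1) and Minkowski's inequality give
$$\|A\|\le(\sigma+O(\eta))\,\mathrm{opt}+4\eta^2\|\Lambda_J\|. \tag{7}$$
Multiplying (2) by $\Lambda_i^p$ and summing over the phases gives $\mathbb E\sum_{i<J}\Lambda_i^p\le\mathrm{opt}^p+2\eta^{2p}\,\mathbb E\Lambda_J^p$. Hence
$$\|\Lambda_{J-1}\|\le\mathrm{opt}+2\eta^2\|\Lambda_J\|. \tag{8}$$

Only the plans $\mathcal P_0,\dots,\mathcal P_{J-2}$ have been carried out. Since $B_i\le\eta\Lambda_{i+1}$, the $p$-th root of the algorithm's cost is at most
$$A+\sum_{i\le J-2}B_i\le A+2\eta\Lambda_{J-1}. \tag{9}$$
By the triangle inequality, the points of $F^*$ serve the weighted instance of $\mathcal P_{J-1}$ at a cost whose $p$-th root is at most $\mathrm{opt}+A+2\eta\Lambda_{J-1}$. Restricting the centers to the weighted points at most doubles this quantity. Thus $B_{J-1}=O(\mathrm{opt}+A+\eta\Lambda_{J-1})$. Together with (7) and (8), this gives
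$$\eta\|\Lambda_J\|\le\|\Lambda_{J-1}\|+\|B_{J-1}\|=O\big(\mathrm{opt}+\eta^2\|\Lambda_J\|\big).$$
On a fixed sequence, all medians lie in a bounded set and $J\le n$, so $\|\Lambda_J\|$ is finite. We conclude that $\|\Lambda_J\|=O(\mathrm{opt}/\eta)$. By (7)–(9), the expected cost is at most $(\sigma+O(\eta))^p\,\mathrm{opt}^p$. We choose $\eta=\Theta(\varepsilon)$.

At any time, the algorithm holds the clusters of two phases and at most $k$ older clusters. A phase has at most $2M$ clusters in the basic variant and $O(M\ell^2/\eta)$ in the refined variant. A cluster needs $O(T)$ points and numbers.

The candidate weights need not be stored. We have $y_s(a)=(2^j-1)/N$, where $j$ is the number of level-$s$ updates that involved $a$. This number can be recomputed from the ordered list of samples and the levels at which each made an update. An update then takes $M^{O(T)}$ vector operations, by enumerating the candidates. All other steps take polynomial time. □

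## 4 A Lower Bound

**Theorem 4.** *Let $p\in\{1,2\}$ and $0<\varepsilon\le1/2$. There is $a=\Omega(1/\log(1/\varepsilon))$ such that, for all sufficiently large $k$, every randomized incremental algorithm with at most $k(\log k)^a$ clusters has performance ratio at least $2^{p/2}-\varepsilon$ in Euclidean space of some dimension $O(\varepsilon^{-2}\log k)$. This holds even if the algorithm has unlimited time and memory, knows $n$, and chooses all its medians after the last demand.*

**Corollary 1.** *Consider randomized incremental algorithms that use $O(k)$ clusters for all $k$ and in all Euclidean dimensions. The infimum of their performance ratios is $\sqrt2$ for $k$-Median and $2$ for $k$-Means.*

We use the following theorem of Bhattacharyya, Kopparty, Schoenebeck, Sudan, and Zuckerman.

**Proposition 1** ([4, Theorem 1])**.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $0\le q<t$, and let $x:\mathbb F_2^t\to\mathbb F_2$ have Hamming distance $w$ from the polynomials of degree at most $q$. Then $x$ has odd sum on a uniformly random affine subspace of dimension $q+1$ with probability at least $\min\{2^{q-t}w,\ \varepsilon_1\}$.*

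**The Space.** Let $\delta=\varepsilon/20$, and let $D$ be the least integer with $2^D\ge\max\{8/\delta,\,4/\varepsilon_1\}$. Set
$$a=\frac1{2D+2},\qquad L=\big\lfloor(\log k)^{1/(2D+1)}\big\rfloor .$$
Let $Q$ be the power of two in $[2L^6,4L^6)$. For $j\in\{1,\dots,L\}$, let
$$U_j=\{v\in\mathbb F_Q^L: v_j=0\}.$$
This is a vector space over $\mathbb F_2$ of dimension $t=(L-1)\log Q$, and it has $b=Q^{L-1}$ elements.

Let $\Gamma=\{(j,v):1\le j\le L,\ v\in U_j\}$. We call its elements *generators* and identify them with the unit vectors of $\mathbb F_2^\Gamma$. Let $R$ be the subspace of those $x\in\mathbb F_2^\Gamma$ for which every block $x(j,\cdot)$ is a polynomial of degree at most $t-D-1$ on $U_j$. Define
$$G=\mathbb F_2^\Gamma/R,$$
and let $|x|$ be the least Hamming weight in the coset $x$.

We need two standard facts about Reed–Muller codes. First, non-zero elements of $R$ have weight at least $2^{D+1}>8$. So an element of $G$ has at most one representative of weight at most $4$. Second, the dual of each block of $R$ consists of the polynomials of degree at most $D$. So, for large $k$,
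$$\log|G|\le L(t+1)^D\le L^{2D+1}\le\log k .$$
By duality, the following $\mathbb F_2$-linear maps are well defined on $G$:
$$\mathrm{par}(x)=\Big(\sum_{v}x(j,v)\Big)_{j\le L}\in\mathbb F_2^L,\qquad \mathrm{tag}(x)=\sum_{j,v}x(j,v)\,v\in\mathbb F_Q^L .$$
The generator $(j,v)$ has parity $\mathbf e_j$, the $j$-th unit vector, and tag $v$. Since $U_1+U_2=\mathbb F_Q^L$, the map $(\mathrm{par},\mathrm{tag})$ is onto. All its fibers therefore have the same size $k_1\le k$.

**Lemma 6.** *The set $G$ embeds in a Euclidean space so that $d(x,y)=1$ whenever $|x+y|=1$, and $d(x,y)^2\ge4(1-\delta)$ whenever $|x+y|\ge4$.*

*Proof.* Use one coordinate for each $j$ and each affine subspace $H\subseteq U_j$ of codimension $D$. Its value at $x$ is the bit $\sum_{v\in H}x(j,v)$. This is well defined because the indicator of $H$ has degree $D$. Scale the coordinates so that block $j$ contributes
$$2^D\Pr_H\big[(x+y)(j,\cdot)\text{ has odd sum on }H\big]$$
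to $d(x,y)^2$.

Let $w$ be the least weight of block $j$ of $x+y$ modulo $R$. These weights sum to $|x+y|$. If $w=0$ or $w=1$, the contribution is exactly $w$. If $w\le8$, then $H$ contains exactly one of the $w$ points with probability at least $w2^{-D}-w(w-1)2^{-2D}$, so the contribution is at least $(1-\delta)w$. If $w>8$, Proposition 1 with $q=t-D-1$ gives a contribution of at least $\min\{w/2,\,2^D\varepsilon_1\}\ge4$. Summing over the blocks proves the lemma. □

Place $\lfloor k/k_1\rfloor$ copies of this embedding at mutual distance at least $2$. Let $k'=k_1\lfloor k/k_1\rfloor$, so that $k/2\le k'\le k$. There are at most $k^2$ points in total. By the Johnson–Lindenstrauss lemma [17], we can map them to dimension $O(\delta^{-2}\log k)$ so that no distance decreases and none grows by a factor larger than $1+\delta$.

**The Demand Sequence.** Choose $\theta\in\mathbb F_Q^L$ uniformly at random. The sequence has $L$ epochs. In epoch $j$, one demand arrives at each point of
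$$X_j=\{x:\ \mathrm{par}(x)=\mathbf e_j,\ \ \mathrm{tag}(x)_j=\theta_j\}$$
in every copy, following a fixed order of the space. There are $n=k'bL$ demands. The first $j$ epochs depend only on $\theta_1,\dots,\theta_j$.

Take as centers the $k'$ points with parity $0$ and tag $\theta$. For $x\in X_j$, the vector $v=\mathrm{tag}(x)+\theta$ belongs to $U_j$, and $x+(j,v)$ is a center. So the optimal cost is at most $(1+\delta)^pn$ for every $\theta$.

**Stars.** The *star* of a point $z$ is $\mathrm{St}(z)=\{z+\gamma:\gamma\in\Gamma\}$, taken within the copy of $z$. Two demands $x,y$ are *adjacent* if they lie in the same copy and $|x+y|=2$. All representatives of a demand have odd weight. Hence distinct non-adjacent demands have squared distance at least $4(1-\delta)$.

**Lemma 7.**

A. *The stars of two distinct points share at most two points.*

B. *A star contains at most $b$ demands of each epoch. If $\mathrm{par}(z)\ne0$, then $\mathrm{St}(z)$ meets at most two epochs. If $\mathrm{par}(z)=0$ and $\mathrm{St}(z)$ meets $X_j$, then $\mathrm{tag}(z)_j=\theta_j$.*

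C. *For distinct demands $x,y$, the demands adjacent to both either number at most six or lie in the union of two stars.*

*Proof.* If $z+\gamma=z'+\gamma'$ and $z\neq z'$, then $\gamma+\gamma'$ is the unique representative of $z+z'$ of weight two. This leaves two choices for $\gamma$ and proves A.

If $z+(i,v)\in X_j$, then $\mathrm{par}(z)=\mathbf e_i+\mathbf e_j$. So $z$ and $j$ determine $i$, and a non-zero parity allows at most two values of $j$. If the parity is zero, then $i=j$ and $v_j=0$. This proves B.

For C, a common neighbor expresses $x+y$ as a sum of two pairs of generators. By uniqueness of representatives of weight at most four, there are at most six such expressions when $|x+y|=4$. There are none when $|x+y|>4$. If $x+y=\gamma+\gamma'$, the first pair must contain $\gamma$ or $\gamma'$. The neighbor then lies in $\mathrm{St}(x+\gamma)\cup\mathrm{St}(x+\gamma')$. □

For a non-empty set $P$ of demands, let $h(P)=\max_z|P\cap\mathrm{St}(z)|\ge1$. We first show that a cluster can be cheap only if a substantial part of it lies in one star.

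**Lemma 8.** *For every point $c$ of the Euclidean space, at most $2\delta^{-1/2}h(P)^{1/4}|P|^{3/4}$ demands of $P$ lie within distance $\sqrt2(1-\delta)$ of $c$.*

*Proof.* Write $h=h(P)$. Let $E$ be the number of ordered adjacent pairs in $P$, and let $\deg$ denote degrees within $P$. Counting common neighbors with Lemma 7.C gives
$$E^2/|P|\le\sum_{x\in P}\deg(x)^2\le|P|^2+\max\{6,2h\}\,|P|^2\le7h|P|^2 .$$
So at most $|P|+E\le4h^{1/2}|P|^{3/2}$ ordered pairs are equal or adjacent.

Let $P'$ be the set of demands of $P$ within distance $\sqrt2(1-\delta)$ of $c$. Then
$$\sum_{x,y\in P'}d(x,y)^2\le2|P'|\sum_{x\in P'}d(x,c)^2\le4(1-\delta)^2|P'|^2 .$$
Hence at most $(1-\delta)|P'|^2$ ordered pairs in $P'$ are distinct and non-adjacent. It follows that $\delta|P'|^2\le4h^{1/2}|P|^{3/2}$. □

Next we show that an incremental algorithm cannot collect large parts of stars. To collect a star over many epochs, it must commit to that star before the later coordinates of $\theta$ are revealed.

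**Lemma 9.** *Let a deterministic incremental algorithm have at most $\mu$ clusters at the end of every epoch. Then its final clusters satisfy*
$$\mathbb E_\theta\sum_Ph(P)\le4\mu b+n/L .$$

*Proof.* A *piece* is a pair $(j,P')$, where $P'$ is a cluster at the end of epoch $j$. There are at most $\mu L$ pieces. Since clusters never split, each piece lies inside one final cluster.

A piece $(j,P')$ *lists* a point $z$ if
$$|P'|\le bL^2,\qquad \mathrm{par}(z)=0,\qquad |P'\cap\mathrm{St}(z)|\ge b/L .$$
A piece lists fewer than $2L^3$ points. Otherwise, by Lemma 7.A, it would contain at least $2bL^2-4L^6>bL^2$ demands.

Call $z$ *lucky* if it is listed in some epoch $j$ and $\mathrm{tag}(z)_i=\theta_i$ for some $i>j$. The lists of epoch $j$ are independent of $\theta_{j+1},\dots,\theta_L$. So the expected number of lucky points is at most
$$\mu L\cdot2L^3\cdot L/Q\le\mu/L .$$

For each final cluster $P$, fix a point $z_P$ attaining $h(P)$. A star contains at most $bL$ demands, so the clusters with $|P|>bL^2$ contribute at most $n/L$ to the sum. The other clusters fall into three cases.

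- *$z_P$ is lucky.* The final clusters are disjoint, so each lucky point accounts for at most $bL$ demands. The expected total is at most $\mu b$.
- *$\mathrm{par}(z_P)\ne0$.* Then $h(P)\le2b$ by Lemma 7.B.
- *$\mathrm{par}(z_P)=0$ and $z_P$ is not lucky.* Let $j$ be the first epoch in which $z_P$ is listed, or $L+1$ if there is none. By Lemma 7.B, its star has no demand after epoch $j$ and at most $b$ demands in epoch $j$. Each piece inside $P$ from an earlier epoch has fewer than $b/L$ demands in the star. Thus $h(P)$ is at most $b$ plus $b/L$ times the number of pieces inside $P$.

The last two cases contribute at most $2b\mu+(b/L)\mu L=3\mu b$ in total. □

*Proof of Theorem 4.* Let $\mu=k(\log k)^a$, so that $\mu=o(k'L)$ as $k\to\infty$. Fix the coins of the algorithm. We count the demands within distance $\sqrt2(1-\delta)$ of their final medians. By Lemma 8, Hölder's and Jensen's inequalities, and Lemma 9, their expected number is at most
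$$2\delta^{-1/2}n^{3/4}\Big(\mathbb E_\theta\sum_Ph(P)\Big)^{1/4}\le2\delta^{-1/2}\Big(\frac{4\mu}{k'L}+\frac1L\Big)^{1/4}n\le\delta n$$
for large $k$.

Averaging over the coins, there is a fixed $\theta$ on which the expected cost is at least $2^{p/2}(1-\delta)^{p+1}n$. The optimal cost is at most $(1+\delta)^pn$. So the performance ratio is at least $2^{p/2}(1-5\delta)\ge2^{p/2}-\varepsilon$. □

## 5 Open Problems

For a fixed ratio between $1$ and $2^{p/2}$, our bounds on the number of clusters are $k(\log k)^{a}$ and $O(k\log k)$. The right exponent is open, and it may depend on the ratio. We also do not know whether deterministic algorithms can attain the bounds of Theorems 2 and 3, or whether these bounds are attainable against an adaptive adversary. The effect of adaptivity on Meyerson's rule is studied in [9].

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The Online Set Cover Problem. *SIAM J. Comput.*, 39(2), 2009.
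2. M. Bădoiu and K.L. Clarkson. Smaller Core-Sets for Balls. In *Proc. of SODA '03*, 2003.
3. B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the Long Code Shorter. *SIAM J. Comput.*, 44(5), 2015.
4. A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal Testing of Reed-Muller Codes. In *Proc. of FOCS '10*, 2010. arXiv:0910.0641.
5. V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, and B. Tagiku. Streaming k-means on Well-Clusterable Data. In *Proc. of SODA '11*, 2011.
6. M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental Clustering and Dynamic Information Retrieval. *SIAM J. Comput.*, 33(6), 2004.
7. M. Charikar, L. O'Callaghan, and R. Panigrahy. Better Streaming Algorithms for Clustering Problems. In *Proc. of STOC '03*, 2003.
8. M. Charikar and R. Panigrahy. Clustering to Minimize the Sum of Cluster Diameters. In *Proc. of STOC '01*, 2001.
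9. E. Cohen, E. Gribelyuk, P. Manurangsi, and U. Stemmer. Tight Bounds on the Cost of Adaptivity for the Meyerson Sketch. arXiv:2609.06669, 2026.
10. M.B. Cohen, Y.T. Lee, G. Miller, J. Pachocki, and A. Sidford. Geometric Median in Nearly Linear Time. In *Proc. of STOC '16*, 2016.
11. V. Cohen-Addad, L. Wang, D.P. Woodruff, and S. Zhou. Fast, Space-Optimal Streaming Algorithms for Clustering and Subspace Embeddings. arXiv:2504.16229, 2025.
12. H. Fichtenberger, M. Gillé, M. Schmidt, C. Schwiegelshohn, and C. Sohler. BICO: BIRCH Meets Coresets for k-Means Clustering. In *Proc. of ESA '13*, 2013.
13. D. Fotakis. Incremental Algorithms for Facility Location and k-Median. In *Proc. of ESA '04*, 2004. Also *Theoret. Comput. Sci.*, 361, 2006.
14. D. Fotakis. Memoryless Facility Location in One Pass. *ACM Trans. Algorithms*, 7(4), 2011.
15. T.F. Gonzalez. Clustering to Minimize the Maximum Intercluster Distance. *Theoret. Comput. Sci.*, 38, 1985.
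16. K. Jain and V. Vazirani. Approximation Algorithms for Metric Facility Location and k-Median Problems Using the Primal-Dual Schema and Lagrangian Relaxation. *J. ACM*, 48(2), 2001.
17. W.B. Johnson and J. Lindenstrauss. Extensions of Lipschitz Mappings into a Hilbert Space. *Contemp. Math.*, 26, 1984.
18. H. Lang. Online Facility Location on Semi-Random Streams. arXiv:1711.09384, 2017.
19. K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward. A Bi-Criteria Approximation Algorithm for k-Means. In *Proc. of APPROX '16*, 2016.
20. P. Massart. The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. *Ann. Probab.*, 18(3), 1990.
21. A. Meyerson. Online Facility Location. In *Proc. of FOCS '01*, 2001.
22. B. Moseley, H. Newman, and K. Pruhs. Online k-Median with Consistent Clusters. arXiv:2303.15379, 2023.
23. R.A. Rankin. The Closest Packing of Spherical Caps in n Dimensions. *Proc. Glasgow Math. Assoc.*, 2, 1955.
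24. T. Zhang, R. Ramakrishnan, and M. Livny. BIRCH: An Efficient Data Clustering Method for Very Large Databases. In *Proc. of SIGMOD '96*, 1996.

## A Appendix

### A.1 The Proof of Lemma 2

Order a finite set $Z$ by farthest-first traversal [15]. Let $\rho(z)$ be the distance from $z$ to its predecessors, with $\rho=\infty$ for the first point. For $x>0$, the set $Z_x=\{z:\rho(z)\ge x\}$ is a prefix of the order. Every point of $Z$ is at distance less than $x$ from $Z_x$.

**A.** We first show that a ball of radius $10r/\eta$ contains at most two solitary openers of scale $r$. Suppose it contains three. By Lemma 1.B, the first two are more than $7r/16$ apart. By Lemma 1.A, the facilities holding them when the third arrives have merge radii at most $r/16$. These facilities are more than $5r/16$ apart and lie within $21r/\eta$ of the third opener. That opener would be crowded, a contradiction.

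Now order $Z=F^*$. Let $u$ be a solitary opener with $\Delta=\Delta_u>0$, and let $c,c'\in F^*\cap\mathrm{Ball}(u,2r_u/\eta)$ be at distance $\Delta$. Their nearest points in $Z_{\Delta/3}$ are distinct. Let $z$ be the later of these two points. Then
$$\Delta/3\le\rho(z)\le2\Delta\qquad\text{and}\qquad d(z,c)\le2\Delta .$$
Since $\Delta\le4r_u/\eta$, we have $d(z,u)\le10r_u/\eta$ and $r_u\ge\eta\rho(z)/8$.

Charge $u$ to $z$. Each $z$ is charged at most twice per scale, so its total charge is at most
$$2\sum_{r\ge\eta\rho(z)/8}\min\{1,\,3\rho(z)/r\}=O(\ell),$$
where $r$ ranges over the scales. This proves A.

**B.** Order the set $Z$ consisting of $F^*$ and the locations of all outer openers, so that $|Z|\le K$. For a near crowded demand $u$ of scale $r$, let $z_u$ be a point of $Z_{\eta^2r}$ nearest to $c_u$. There are at most $K$ pairs $(z_u,r)$ with $r=f$, so assume $r<f$.

The two facilities that make $u$ crowded were opened at scales at most $r$. Each is either in $Z$ or inner, and so lies within $r/128$ of $Z$. Each is therefore at distance less than $r/8$ from $Z_{\eta^2r}$. As the facilities are at least $r/4$ apart, $Z_{\eta^2r}$ has two distinct points within $22r/\eta$ of $u$. One of them, $z'$, differs from $z_u$, and $d(z_u,z')\le24r/\eta$.

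Call a pair $(z,r)$ *low* if $\eta^2r\le\rho(z)\le48r/\eta$. There are $O(K\ell)$ low pairs. If $(z_u,r)$ is not low, then $\rho(z_u)>48r/\eta$. In that case $z'$ comes after $z_u$ in the order, so $(z',r)$ is low, and we charge $(z_u,r)$ to it. Distinct points with $\rho>48r/\eta$ are more than $48r/\eta$ apart, so no low pair is charged by two distinct pairs. This proves B.

**C.** There are at most $K$ outer openers. Inner demands are near. Two inner crowded openers with the same pair $(z,r)$ would be within distance $2(r/128+\eta^2r)<7r/16$ of each other, contradicting Lemma 1.B. So C follows from B. □

### A.2 The Proof of Lemma 5

Sampling bounds of this kind are known with constant success probability [10]. We need one in expectation.

Let $\phi(z)$ be the average distance from $z$ to the members of $P$, and let $\hat\phi(z)$ be the average distance from $z$ to the witnesses. We may assume $\phi(c)>0$. For a standard Gaussian vector $\xi$,
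$$d(x,z)=\sqrt{\pi/2}\;\mathbb E_\xi|\langle\xi,x-z\rangle| .$$
Let $H_\xi$ be the largest difference between the distribution functions of $\langle\xi,x\rangle$ for $x$ uniform in $P$ and for $x$ uniform among the witnesses. Let $H=(\mathbb E_\xi H_\xi^2)^{1/2}\le1$. For fixed $\xi$, the Dvoretzky–Kiefer–Wolfowitz inequality [20] states that $\Pr[H_\xi>y]\le2e^{-2Ty^2}$. Hence $\mathbb EH^2\le1/T=\eta^2$.

The function $y\mapsto|y-\langle\xi,z\rangle|-|y-\langle\xi,c\rangle|$ is monotone and has total variation $2|\langle\xi,z-c\rangle|$. Its averages under the two distributions therefore differ by at most $2|\langle\xi,z-c\rangle|H_\xi$. By Cauchy–Schwarz, for all $z$ simultaneously,
$$\phi(z)-\phi(c)\le\hat\phi(z)-\hat\phi(c)+\sqrt{2\pi}\;d(z,c)\,H. \tag{10}$$

Let $\rho$ be the least radius such that $\mathrm{Ball}(c,\rho)$ contains at least three quarters of the witnesses. For $y\ge16$, Markov's inequality and a union bound give
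$$\Pr[\rho>y\,\phi(c)]\le2^Ty^{-T/4}\le(16/y)^3 .$$
Thus $\mathbb E\rho^2=O(\phi(c)^2)$.

If $d(z,c)\ge\rho$, then
$$\hat\phi(z)-\hat\phi(c)\ge\tfrac34\big(d(z,c)-2\rho\big)-\tfrac14d(z,c).$$
Since $\hat\phi(\hat z)\le(1+\eta)\hat\phi(c)$, it follows that $d(\hat z,c)\le3\rho+2\eta\hat\phi(c)$. Substituting in (10) and using $H\le1$,
$$\phi(\hat z)-\phi(c)\le O(\eta)\,\hat\phi(c)+O(\rho H).$$
Finally, $\mathbb E\hat\phi(c)=\phi(c)$, and $\mathbb E[\rho H]=O(\eta)\,\phi(c)$ by Cauchy–Schwarz. □
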